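\documentclass[11pt]{article}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbf{B}_{\HH}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\innp}[1]{\langle#1\rangle}

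\begin{document}

\title{\sffamily On the four minimal angles between two convex cones and their polars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two closed convex cones $K_1,K_2$ in a Hilbert space determine four minimal angles: those between $K_1$ or its polar and $K_2$ or its polar. For linear subspaces, all four can equal $\pi/4$. Bauschke, Ouyang, and Wang found an obstruction to positive angles for nonlinear cones which involves one polar cone and one dual cone. They also showed that it fails for two polar cones.

In this work, we determine what replaces it. If the cones are not both linear and the four angles are positive, then the $2\times2$ matrix of their sines has norm at most $1$. In particular, if all four angles exceed $\pi/6$, then both cones are linear subspaces, and the constant $\pi/6$ is optimal. For cones that are not both linear, we describe exactly which triples occur as a positive minimal angle between the cones, a positive minimal angle between their polars, and the angular Hausdorff distance between the cones. We also prove that every path of cones from a nonlinear cone to its polar has length at least $\pi/\sqrt2$. The inequalities hold in every real Hilbert space, and examples in $\RR^3$ attain them.
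\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ \text{$\HH$ is a real Hilbert space}\ }
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. The word \emph{cone} always means a nonempty closed convex cone. A cone is \emph{nonlinear} if it is not a linear subspace.

The minimal angle $\theta(K_1,K_2)\in[0,\frac\pi2]$ goes back to Dixmier \cite{Dix} for subspaces. Deutsch and Hundal \cite{DH} carried it over to convex sets in their analysis of cyclic projections. For subspaces it behaves well under polarity: if $\theta(K_1,K_2)$ and $\theta(K_1^\ominus,K_2^\ominus)$ are both positive, then they are equal, by a theorem of Krein, Krasnoselskii, and Milman (see \cite{Deu}).

Bauschke, Ouyang, and Wang \cite[Theorem~4.11 and Corollary~4.12]{BOW1} showed that nonlinear cones behave differently. If $K_1$ is nonlinear, then under side conditions (for instance, $\dim\HH<\infty$) one of the angles $\theta(K_1,K_2)$ and $\theta(K_1^\ominus,-K_2^\ominus)$ vanishes. The minus sign is essential: in \cite[Example~4.13]{BOW1} one has $\theta(K_1,K_2)=\frac\pi4$ and $\theta(K_1^\ominus,K_2^\ominus)=\frac\pi2$. The sequel \cite{BOW2} extends an inequality of Hundal to cones, again with the minus sign, and notes that it fails for two polar cones \cite[Remark~3.2]{BOW2}. Related primal--dual alternatives in Euclidean space are studied by Amelunxen and Lotz \cite{AL}.

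We ask how much of this obstruction survives without the minus sign. The answer involves the matrix
\begin{equation}\label{eq:S}
S(K_1,K_2):=\begin{pmatrix}
\sin\theta(K_1,K_2)&\sin\theta(K_1,K_2^\ominus)\\
\sin\theta(K_1^\ominus,K_2)&\sin\theta(K_1^\ominus,K_2^\ominus)
\end{pmatrix}.
\end{equation}
Positivity of its entries is a quantitative form of Halmos's generic position \cite{Hal}. The off-diagonal entries determine the angular Hausdorff distance $\Theta(K_1,K_2)$ of Definition~\ref{def:angles}. For two lines in $\RR^2$ at angle $\frac\pi4$, the matrix has norm $\sqrt2$. We know of no earlier inequality for these four angles that distinguishes nonlinear cones from subspaces. Our main results are the following.

\begin{enumerate}
\item[\textbf{R1:}] If $K_1$ and $K_2$ are not both linear and the four angles in \eqref{eq:S} are positive, then $\norm{S(K_1,K_2)}\le1$ (Theorem~\ref{thm:main}). Hence two cones whose four angles exceed $\frac\pi6$ are linear subspaces. There are two half-planes in $\RR^3$ whose four angles equal $\frac\pi6$.

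\item[\textbf{R2:}] Let $\alpha,\beta\in\left]0,\frac\pi2\right]$ and $\gamma\in[0,\frac\pi2]$. Then cones that are not both linear and satisfy $\theta(K_1,K_2)=\alpha$, $\theta(K_1^\ominus,K_2^\ominus)=\beta$, and $\Theta(K_1,K_2)=\gamma$ exist in some Hilbert space if and only if
\[
\cos^2\gamma\le(1-\sin\alpha)(1-\sin\beta)
\]
(Theorem~\ref{thm:range}). This gives the exact lower bound on the distance between two cones that escape the obstruction as in \cite[Example~4.13]{BOW1}.

\item[\textbf{R3:}] For every $m\ge2$, Theorem~\ref{thm:chains} gives sharp bounds for chains of $m$ steps from a nonlinear cone $K$ to $-K$ or to $K^\ominus$. For $m=2$, the first bound is the obstruction of \cite{BOW1} and the second yields the constant $\frac\pi6$. Letting $m\to\infty$, we find that every path from $K$ to $K^\ominus$ has length at least $\pi/\sqrt2$, and this constant is optimal.
\end{enumerate}

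Section~\ref{sec:prelim} gathers the tools we need. In Section~\ref{sec:cycles}, we show that a closed chain of cones through a nonlinear cone carries a closed polygon of vectors with controlled angles. Section~\ref{sec:angles} derives \textbf{R1}--\textbf{R3} from this and constructs the extremal examples. Section~\ref{sec:appl} contains two applications and a question that we leave open.

Our notation follows \cite{BC}. The closed unit ball of $\HH$ is $\BB$. The \emph{polar} of a cone $K$ is $K^\ominus:=\{u\in\HH:(\forall x\in K)\ \innp{x,u}\le0\}$, and $\Pro_K$ is the projector onto $K$. The norm of a matrix is its largest singular value.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Cones and angles}

\begin{fact}[Moreau] {\rm\cite[Chapter~6]{BC}}\label{fact:moreau}
Let $K$ be a cone and let $x\in\HH$. Then $K^{\ominus\ominus}=K$, $x=\Pro_Kx+\Pro_{K^\ominus}x$, and $\Pro_Kx\perp\Pro_{K^\ominus}x$.
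\end{fact}

It follows that $K$ is linear if and only if $K^\ominus$ is, and that
\begin{equation}\label{eq:support}
\norm{\Pro_Kx}=\max\{\innp{x,y}:y\in K\cap\BB\}.
\end{equation}

\begin{definition}\label{def:angles}
Let $K$ and $L$ be cones. Their \emph{minimal angle} \cite{DH} is the number $\theta(K,L)\in[0,\frac\pi2]$ with cosine
\[
c_0(K,L):=\sup\{\innp{x,y}:x\in K\cap\BB,\ y\in L\cap\BB\}.
\]
We write $s(K,L):=\sin\theta(K,L)$. The \emph{angular Hausdorff distance} is the number $\Theta(K,L)\in[0,\frac\pi2]$ with
\[
\cos\Theta(K,L)=\min\{s(K,L^\ominus),\,s(K^\ominus,L)\}.
\]
\end{definition}

All these quantities are symmetric in $K$ and $L$.

\begin{lemma}\label{lem:s}
Let $K$ and $L$ be cones in $\HH$. Then the following hold:
\begin{enumerate}
\item\label{s:dist} $s(K,L)$ is the largest $\sigma\in[0,1]$ such that $\norm{x-y}\ge\sigma\norm{x}$ for all $x\in K$ and $y\in L$.
\item\label{s:proj} $s(K,L^\ominus)$ is the largest $\sigma\in[0,1]$ such that $\norm{\Pro_Lx}\ge\sigma\norm{x}$ for all $x\in K$.
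\item\label{s:prod} If $K'$ and $L'$ are cones in a second Hilbert space, then $S(K\times K',L\times L')$ is the entrywise minimum of $S(K,L)$ and $S(K',L')$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:support}, $c_0(K,L)$ is the least $c\ge0$ such that $\norm{\Pro_Lx}\le c\norm{x}$ on $K$. Since $\norm{x}^2=\norm{\Pro_Lx}^2+\norm{x-\Pro_Lx}^2$, this gives \ref{s:dist}. The distance from $x$ to $L^\ominus$ is $\norm{\Pro_Lx}$, so \ref{s:proj} follows. Polars and projectors of products are computed factor by factor, so \ref{s:proj} implies \ref{s:prod}.
\end{proof}

By Lemma~\ref{lem:s}\ref{s:proj} and \eqref{eq:support}, for nonzero cones $\Theta(K,L)$ is the Hausdorff distance between their sections with the unit sphere, measured in the geodesic metric and truncated at $\frac\pi2$. Thus $\Theta$ is a metric on the set of nonzero cones. Its invariance under polarity is the isometry theorem of Walkup and Wets \cite{WW}; see \cite{OSS} for a recent study of distances of this kind.

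\subsection*{Auxiliary results}

\begin{fact}[Minty] {\rm\cite[Chapters~21 and 23]{BC}}\label{fact:minty}
Let $T\colon\HH\to2^{\HH}$ be maximally monotone. Then the rule $u+u^*\mapsto u-u^*$, where $(u,u^*)\in\gra T$, defines a nonexpansive map on all of $\HH$.
\end{fact}

\begin{fact}[Mart\'inez-Legaz and Svaiter] {\rm\cite{MLS}}\label{fact:mls}
Let $f\colon\HH\times\HH\to\left]-\infty,+\infty\right]$ be convex, with $f(v,v^*)\ge\innp{v,v^*}$ for all $v,v^*\in\HH$. Then there is a maximally monotone operator $T$ such that
\[
(\forall(u,u^*)\in\gra T)(\forall v,v^*\in\HH)\quad
\innp{v,u^*}+\innp{u,v^*}-\innp{u,u^*}\le f(v,v^*).
\]
\end{fact}

The main theorem of \cite{MLS} says that, in a reflexive space, every minimal convex function above the duality product is the Fitzpatrick function of a maximally monotone operator. By Zorn's lemma, $f$ majorizes such a minimal function, which gives the form stated here.

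\begin{fact}[discrete Wirtinger inequality] {\rm\cite{FTT}}\label{fact:wirtinger}
Let $n\ge2$, and let $v_0,\dots,v_n\in\HH$ satisfy $v_n=v_0$ and $\sum_{j=0}^{n-1}v_j=0$. Then
\[
\sum_{j=0}^{n-1}\norm{v_{j+1}-v_j}^2\ge4\sin^2\frac\pi n\,\sum_{j=0}^{n-1}\norm{v_j}^2 .
\]
\end{fact}

This is stated for scalars in \cite{FTT}; the vector case follows by summing over coordinates.

\section{Polygons in chains of cones}\label{sec:cycles}

In this section, we move a vector around a closed chain of cones and look for one that returns to itself. Each step uses the following consequence of Facts~\ref{fact:minty} and \ref{fact:mls}.

\begin{lemma}\label{lem:step}
Let $K$ and $L$ be cones, and set $\sigma:=s(K,L^\ominus)$. Then there is a nonexpansive map $F\colon\HH\to L$ such that
\[
(\forall x\in\HH)\quad\norm{Fx}\le\norm{x}\quad\text{and}\quad\sigma x-Fx\in K^\ominus .
\]
\end{lemma}

\begin{proof}
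The set
\[
D:=\big\{\big(\sigma k+(k-l),\ \sigma k-(k-l)\big):k\in K,\ l\in L^\ominus\big\}
\]
is convex and invariant under nonnegative scaling. By Lemma~\ref{lem:s}\ref{s:dist}, its elements $(v,v^*)$ satisfy $\innp{v,v^*}=\sigma^2\norm{k}^2-\norm{k-l}^2\le0$. Hence Fact~\ref{fact:mls} applies to the function that is $0$ on $D$ and $+\infty$ elsewhere. Let $T$ be the resulting operator, and let $F$ be the map of Fact~\ref{fact:minty}.

Write $x=u+u^*$ with $(u,u^*)\in\gra T$, so that $Fx=u-u^*$. Then
\[
(\forall(v,v^*)\in D)\quad\innp{v,u^*}+\innp{u,v^*}\le\innp{u,u^*}.
\]
The choice $(v,v^*)=(0,0)$ gives $\innp{u,u^*}\ge0$, that is, $\norm{Fx}\le\norm{x}$. Scaling $(v,v^*)$ shows that the left-hand side is never positive. In terms of $k$ and $l$, this reads
\[
(\forall k\in K)(\forall l\in L^\ominus)\quad\innp{\sigma x-Fx,k}+\innp{Fx,l}\le0 .
\]
Taking $l=0$, and then $k=0$, we obtain $\sigma x-Fx\in K^\ominus$ and $Fx\in L^{\ominus\ominus}=L$.
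\end{proof}

The next proof uses the argument of \cite[Lemma~4.1]{BOW2}.

\begin{lemma}\label{lem:linear}
Let $K$ and $L$ be cones with $\Theta(K,L)<\frac\pi2$. If $K$ is linear, then so is $L$.
\end{lemma}

\begin{proof}
Since $s(K,L^\ominus)>0$, Lemma~\ref{lem:step} gives $\HH=L+K^\ominus$. Since $s(K^\ominus,L)>0$, we have $L\cap K^\ominus=\{0\}$. Let $y\in L$, and write $-y=l+w$ with $l\in L$ and $w\in K^\ominus$. As $K^\ominus$ is linear, $y+l=-w\in L\cap K^\ominus$. Therefore $-y=l\in L$.
\end{proof}

\begin{theorem}\label{thm:polygon}
Let $m\ge2$ and $\varepsilon\in\{-1,1\}$. Let $C_0,\dots,C_m$ be cones such that $C_0$ is nonlinear and $C_m=\varepsilon C_0$. Assume that $s_j:=s(C_j,C_{j+1}^\ominus)>0$ for $0\le j<m$, and let $t\in\left]0,1\right[$. Then there are nonzero vectors $x_j\in C_j$, with $x_m=\varepsilon x_0$, for which the following hold:
\begin{enumerate}
\item\label{p:inner} $\innp{x_0,x_1}\ge ts_0\norm{x_0}^2$, and $\innp{x_j,x_{j+1}}\ge s_j\norm{x_j}^2$ for $1\le j<m$.
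\item\label{p:norm} $\norm{x_1}\ge\norm{x_2}\ge\dots\ge\norm{x_m}$.
\item\label{p:prod} The numbers $g_j:=\innp{x_j,x_{j+1}}/(\norm{x_j}\norm{x_{j+1}})$ are positive, and $\prod_{j=0}^{m-1}g_j\ge t\prod_{j=0}^{m-1}s_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Because $C_0^\ominus$ is nonlinear, there is a vector $z$ with
\begin{equation}\label{eq:z}
-z\in C_0^\ominus\quad\text{and}\quad z\notin C_0^\ominus .
\end{equation}
We use $z$ as a forcing term, a device familiar from Krein--Rutman theory. Let $F_j\colon\HH\to C_{j+1}$ be the map of Lemma~\ref{lem:step} for the pair $(C_j,C_{j+1})$. The map
\[
x\mapsto\varepsilon\,(F_{m-1}\circ\dots\circ F_0)(tx+z)
\]
sends $\HH$ into $C_0$ and is Lipschitz with constant $t<1$. So it has a fixed point $x_0\in C_0$. Set $x_1:=F_0(tx_0+z)$ and $x_{j+1}:=F_jx_j$ for $1\le j<m$. Then $x_j\in C_j$, $x_m=\varepsilon x_0$, and \ref{p:norm} holds. Moreover,
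\begin{equation}\label{eq:incl}
s_0(tx_0+z)-x_1\in C_0^\ominus\quad\text{and}\quad s_jx_j-x_{j+1}\in C_j^\ominus\quad(1\le j<m).
\end{equation}
Take inner products with $x_0$ and $x_j$, respectively. Since $\innp{z,x_0}\ge0$ by \eqref{eq:z}, we obtain \ref{p:inner}.

By \ref{p:inner}, $x_{j+1}=0$ implies $x_j=0$. As $x_m=\varepsilon x_0$, if one of the vectors vanishes, then all do. In that case \eqref{eq:incl} gives $z\in C_0^\ominus$, contrary to \eqref{eq:z}. Hence all $x_j$ are nonzero. Finally, multiplying the inequalities in \ref{p:inner} and using $\norm{x_m}=\norm{x_0}$ yields \ref{p:prod}.
\end{proof}

\section{Angles between cones and their polars}\label{sec:angles}

\subsection*{The four-angle inequality}

\begin{theorem}\label{thm:main}
Let $K_1$ and $K_2$ be cones in $\HH$ that are not both linear. Assume that all entries of $S(K_1,K_2)$ are positive. Then
\[
\norm{S(K_1,K_2)}\le1 .
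\]
\end{theorem}

\begin{proof}
Set $(C_0,C_1,C_2,C_3):=(K_1,K_2,K_1^\ominus,K_2^\ominus)$, and read indices modulo $4$. Then $C_{j+2}=C_j^\ominus$. By Lemma~\ref{lem:linear}, all four cones are nonlinear. With $s_j:=s(C_j,C_{j+1}^\ominus)$, we have
\[
S(K_1,K_2)=\begin{pmatrix}s_1&s_0\\ s_2&s_3\end{pmatrix}.
\]
Let $\rho$ be the norm of this matrix.

\emph{Step 1: weights.} Transposing and then exchanging the rows gives $\left(\begin{smallmatrix}s_0&s_3\\ s_1&s_2\end{smallmatrix}\right)$, which also has norm $\rho$. Its entries are positive, so it has left and right singular vectors $(r_0,r_2)$ and $(r_1,r_3)$ for $\rho$ with positive coordinates. This means that $s_jr_{j+1}+s_{j-1}r_{j-1}=\rho r_j$ for every $j$. Hence the numbers $w_j:=s_jr_jr_{j+1}$ satisfy
\begin{equation}\label{eq:w}
w_j+w_{j-1}=\rho r_j^2 .
\end{equation}
After a cyclic shift of the indices, we may assume that $w_0$ is the smallest of them.

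Let $t\in\left]0,1\right[$, and let $x_0,\dots,x_3$ be given by Theorem~\ref{thm:polygon} with $m=4$ and $\varepsilon=1$. We compare the positive numbers
\[
R:=\sum_{j=0}^3r_j^2\norm{x_j}^2\quad\text{and}\quad W:=\sum_{j=0}^3w_j\norm{x_j}^2 .
\]

\emph{Step 2: $2tW\le R$.} By polarity, $\innp{x_0,x_2}\le0$ and $\innp{x_1,x_3}\le0$. Together with Theorem~\ref{thm:polygon}\ref{p:inner}, this gives
\[
0\le\norm{r_0x_0-r_1x_1+r_2x_2-r_3x_3}^2
\le R-2\sum_{j=0}^3r_jr_{j+1}\innp{x_j,x_{j+1}}\le R-2tW .
\]

\emph{Step 3: $\rho R\le2W$.} The differences $\norm{x_j}^2-\norm{x_{j+1}}^2$ sum to zero, and by Theorem~\ref{thm:polygon}\ref{p:norm} they are nonnegative for $j=1,2,3$. Thus \eqref{eq:w} and the minimality of $w_0$ give
\[
2W-\rho R=\sum_{j=0}^3w_j\big(\norm{x_j}^2-\norm{x_{j+1}}^2\big)
=\sum_{j=1}^3(w_j-w_0)\big(\norm{x_j}^2-\norm{x_{j+1}}^2\big)\ge0 .
\]

Steps 2 and 3 show that $t\rho\le1$. Now let $t\uparrow1$.
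\end{proof}

\begin{corollary}\label{cor:constants}
Let $K_1$ and $K_2$ be cones that are not both linear, and consider the four angles in \eqref{eq:S}. Then the following hold:
\begin{enumerate}
\item\label{c:sum} If all four angles are positive, then their sines sum to at most $2$.
\item\label{c:min} The smallest angle is at most $\frac\pi6$.
\item\label{c:gold} If all four angles are positive, then the second smallest is less than $\arcsin\frac{\sqrt5-1}{2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $S:=S(K_1,K_2)$. For \ref{c:sum}, apply $\innp{r,Sr}\le\norm{r}^2$ to $r=(1,1)$. Item \ref{c:min} is trivial if an angle vanishes, and otherwise it follows from \ref{c:sum}.

For \ref{c:gold}, let $\sigma$ be the second smallest entry of $S$. After permuting rows and columns, $S$ dominates $\sigma\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ entrywise, strictly so in the last entry. With $\phi:=\frac{1+\sqrt5}{2}$ and $r:=(\phi,1)$, we get $\norm{r}^2\ge\innp{r,Sr}>\sigma\phi\norm{r}^2$.
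\end{proof}

\begin{remark}
Neither hypothesis of Theorem~\ref{thm:main} can be dropped. In $\RR^2$, two lines at angle $\frac\pi4$ and two rays at angle $\frac\pi4$ give, respectively,
\[
S=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&1\end{pmatrix}
\quad\text{and}\quad
S=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&0\end{pmatrix}.
\]
Both matrices have norm greater than $1$. So three of the angles of a nonlinear pair can equal $45^\circ$. However, once the fourth is positive, no matter how small, one of the three is less than $38.2^\circ$.
\end{remark}

\subsection*{Extremal cones}

Equality in Theorem~\ref{thm:main} is attained by pairs of planar sectors in $\RR^3$. Let $0<\beta\le\alpha<\frac\pi2$, and define $\gamma,\lambda,\mu\in\left]0,\frac\pi2\right[$ by
\begin{equation}\label{eq:param}
\cos^2\gamma=(1-\sin\alpha)(1-\sin\beta),\qquad
\sin\lambda=\frac{\sin\alpha}{\sin\gamma},\qquad
\sin\mu=\frac{\sin\beta}{\sin\gamma}.
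\end{equation}
This is possible because $\sin^2\gamma=\sin\alpha+\sin\beta-\sin\alpha\sin\beta>\sin^2\alpha$. Clearly $\mu\le\lambda$. With $q:=(\sin\alpha+\sin\beta)/\sin^2\gamma$, we compute
\[
\cos^2\lambda=q(1-\sin\alpha),\qquad\cos^2\mu=q(1-\sin\beta),\qquad1+\sin\lambda\sin\mu=q .
\]
Consequently,
\begin{equation}\label{eq:identity}
\cos\lambda\cos\mu-\cos\gamma\sin\lambda\sin\mu=\cos\gamma .
\end{equation}

\begin{example}\label{ex:sectors}
Let $\HH=\RR^3$, let $0<\beta\le\alpha<\frac\pi2$, and let $\gamma,\lambda,\mu$ be as in \eqref{eq:param}. Set
\begin{align*}
a(t)&:=(\cos t,\ \sin t\cos\gamma,\ \sin t\sin\gamma),
&K_1&:=\{r\,a(t):r\ge0,\ -\mu\le t\le\pi-\lambda\},\\
b(t)&:=(\cos t,\ \sin t,\ 0),
&K_2&:=\{r\,b(t):r\ge0,\ \lambda\le t\le\pi+\mu\}.
\end{align*}
Then $K_1$ and $K_2$ are nonlinear cones, and
\begin{equation}\label{eq:M}
S(K_1,K_2)=M:=\begin{pmatrix}\sin\alpha&\cos\gamma\\ \cos\gamma&\sin\beta\end{pmatrix},
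\qquad\norm{M}=1 .
\end{equation}
\end{example}

\begin{proof}
Both sets are planar sectors of opening $\pi-(\lambda-\mu)\le\pi$, so they are nonlinear cones. Note that
\begin{equation}\label{eq:ab}
\innp{a(t),b(t')}=\cos t\cos t'+\cos\gamma\sin t\sin t'
\end{equation}
is symmetric in $t$ and $t'$. We first show that $S(K_1,K_2)\ge M$ entrywise.

\emph{Step 1: $s(K_1,K_2)\ge\sin\alpha$.} Let $t\in[-\mu,\pi-\lambda]$ and $t'\in[\lambda,\pi+\mu]$. If $t\in[\lambda,\pi-\lambda]$, then the third coordinate of $a(t)$ is at least $\sin\lambda\sin\gamma=\sin\alpha$, so $\innp{a(t),b(t')}\le\cos\alpha$. By the symmetry of \eqref{eq:ab}, the same bound holds if $t'\in[\lambda,\pi-\lambda]$. In the remaining case, $\abs{t}\le\lambda$ and $\abs{t'-\pi}\le\lambda$. Then
\[
\innp{a(t),b(t')}\le-\cos^2\lambda+\cos\gamma\sin^2\lambda=\innp{a(\lambda),b(\pi-\lambda)}\le\cos\alpha .
\]

\emph{Step 2: $s(K_1,K_2^\ominus)=s(K_1^\ominus,K_2)\ge\cos\gamma$.} If $t\in[\lambda,\pi-\lambda]$, then $b(t)\in K_2$, and $\innp{a(t),b(t)}\ge\cos\gamma$ by \eqref{eq:ab}. In particular, the convex cone
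\[
\{x\in\RR^3:\innp{x,b(\lambda)}\ge\norm{x}\cos\gamma\}
\]
contains $a(\lambda)$. By \eqref{eq:identity}, it contains $a(-\mu)$ too, and hence every $a(t)$ with $t\in[-\mu,\lambda]$. Now \eqref{eq:support} and Lemma~\ref{lem:s}\ref{s:proj} give $s(K_1,K_2^\ominus)\ge\cos\gamma$. The half-turn about the line $\RR\big(a(\frac\pi2)+b(\frac\pi2)\big)$ exchanges $a(t)$ with $b(\pi-t)$, and therefore $K_1$ with $K_2$. So the two off-diagonal entries agree.

\emph{Step 3: $s(K_1^\ominus,K_2^\ominus)\ge\sin\beta$.} The elements of $K_2^\ominus$ are the vectors
\[
z_h:=(r\sin\tau,\,-r\cos\tau,\,h),\quad\text{where } r\ge0,\ \tau\in[\mu,\lambda],\ h\in\RR .
\]
By Lemma~\ref{lem:s}\ref{s:proj}, we must show that $\norm{\Pro_{K_1}z_h}\ge\norm{z_h}\sin\beta$. Let $Q$ be the orthogonal projector onto the plane spanned by $K_1$. Then
\[
Qz_h=(r\sin\tau)\,a(0)+(h\sin\gamma-r\cos\tau\cos\gamma)\,a(\tfrac\pi2).
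\]
For fixed $\tau$, the linear map $(r,h)\mapsto Qz_h$ has norm at most $1$ and determinant $\sin\tau\sin\gamma\ge\sin\beta$. Its smaller singular value is therefore at least $\sin\beta$, so
\begin{equation}\label{eq:Q}
\norm{Qz_h}\ge\norm{z_h}\sin\beta .
\end{equation}
Fix $r$ and $\tau$, and let $h_0$ be the value for which $Qz_{h_0}$ is a nonnegative multiple of $a(-\mu)$. If $h\ge h_0$, then $Qz_h=Qz_{h_0}+(h-h_0)\sin\gamma\;a(\frac\pi2)\in K_1$. Hence $\Pro_{K_1}z_h=Qz_h$, and \eqref{eq:Q} applies. If $h<h_0$, then \eqref{eq:support} and \eqref{eq:Q} give
\begin{align*}
\norm{\Pro_{K_1}z_h}\ge\innp{z_h,a(-\mu)}
&=\norm{Qz_{h_0}}+(h_0-h)\sin\beta\\
&\ge\big(\norm{z_{h_0}}+h_0-h\big)\sin\beta\ge\norm{z_h}\sin\beta .
\end{align*}

\emph{Step 4: equality.} The vector $p:=(\sqrt{1-\sin\beta},\sqrt{1-\sin\alpha})$ has positive coordinates and satisfies $Mp=p$. By Steps 1--3 and Theorem~\ref{thm:main},
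\[
\norm{p}^2=\innp{p,Mp}\le\innp{p,S(K_1,K_2)p}\le\norm{p}^2 .
\]
This forces $S(K_1,K_2)=M$, and then $\norm{M}=1$.
\end{proof}

\begin{remark}\label{rem:sharp}
All constants in Corollary~\ref{cor:constants} are optimal. For $\alpha=\beta=\frac\pi6$, the cones of Example~\ref{ex:sectors} are half-planes, and every entry of $M$ equals $\frac12$. For item \ref{c:gold}, take $\beta$ small and choose $\alpha$ with $\sin^2\alpha=(1-\sin\alpha)(1-\sin\beta)$. Then three entries of $M$ equal $\sin\alpha$, which tends to $\frac{\sqrt5-1}{2}$ as $\beta\downarrow0$.
\end{remark}

\begin{theorem}\label{thm:range}
Let $\alpha,\beta\in\left]0,\frac\pi2\right]$ and $\gamma\in[0,\frac\pi2]$. Then the following are equivalent:
\begin{enumerate}
\item\label{r:exist} In some real Hilbert space there are cones $K_1$ and $K_2$, not both linear, such that
\begin{equation}\label{eq:triple}
\theta(K_1,K_2)=\alpha,\qquad\theta(K_1^\ominus,K_2^\ominus)=\beta,\qquad\Theta(K_1,K_2)=\gamma .
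\end{equation}
\item\label{r:ineq} $\cos^2\gamma\le(1-\sin\alpha)(1-\sin\beta)$.
\item\label{r:six} In a Euclidean space of dimension at most $6$, there are two nonlinear cones satisfying \eqref{eq:triple}.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{r:exist}$\Rightarrow$\ref{r:ineq}: We may assume that $\gamma<\frac\pi2$. The symmetric matrix $M$ formed from $\alpha,\beta,\gamma$ as in \eqref{eq:M} then has positive entries and is dominated entrywise by $S(K_1,K_2)$. So $\norm{M}\le1$ by Theorem~\ref{thm:main}. Hence $\det(I-M)\ge0$, which is \ref{r:ineq}.

\ref{r:ineq}$\Rightarrow$\ref{r:six}: We distinguish two cases.

\emph{Case 1: $\gamma<\frac\pi2$.} Then $\alpha,\beta<\frac\pi2$. Choose $\alpha'\in\left[\alpha,\frac\pi2\right[$ and $\beta'\in\left[\beta,\frac\pi2\right[$ such that $(\alpha',\beta,\gamma)$ and $(\alpha,\beta',\gamma)$ both satisfy \ref{r:ineq} with equality. Example~\ref{ex:sectors} realizes each of these triples in $\RR^3$. (If the first angle is smaller than the second, exchange them and then replace both cones by their polars.) By Lemma~\ref{lem:s}\ref{s:prod}, the product of the two pairs realizes $(\alpha,\beta,\gamma)$ in $\RR^6$.

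\emph{Case 2: $\gamma=\frac\pi2$.} For $\omega\in\left]0,\pi\right[$, let $V_\omega\subseteq\RR^2$ be the sector of opening $\omega$ bisected by $(1,0)$. Then $V_\omega^\ominus=-V_{\pi-\omega}$, so the pair $(V_\omega,-V_\omega)$ realizes the triple
\[
\big(\min\{\pi-\omega,\tfrac\pi2\},\ \min\{\omega,\tfrac\pi2\},\ \tfrac\pi2\big).
\]
Take the product of the pairs with $\omega=\pi-\alpha$ and $\omega=\beta$.

\ref{r:six}$\Rightarrow$\ref{r:exist}: This is clear.
\end{proof}

\subsection*{Chains and paths of cones}

\begin{theorem}\label{thm:chains}
Let $m\ge2$, and let $C_0,\dots,C_m$ be cones in $\HH$ with $C_0$ nonlinear. Then the following hold:
\begin{enumerate}
\item\label{ch:neg} If $C_m=-C_0$, then $\displaystyle\prod_{j=0}^{m-1}s(C_j,C_{j+1}^\ominus)\le\cos^m\frac\pi m$.
\item\label{ch:polar} If $C_m=C_0^\ominus$, then $\displaystyle\prod_{j=0}^{m-1}\cos\Theta(C_j,C_{j+1})\le\cos^{2m}\frac\pi{2m}$.
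\end{enumerate}
\end{theorem}

\begin{proof}
In each part we may assume that all factors on the left are positive. Let $t\in\left]0,1\right[$.

\ref{ch:neg}: Apply Theorem~\ref{thm:polygon} with $\varepsilon=-1$. The angles $\arccos g_j$ lie in $\left[0,\frac\pi2\right[$, and their sum is at least $\pi$ because $x_m=-x_0$. For $m=2$ this is impossible, so the product vanishes. For $m\ge3$, the function $\log\cos$ is concave and decreasing on $\left[0,\frac\pi2\right[$, whence $\prod_jg_j\le\cos^m\frac\pi m$. Use Theorem~\ref{thm:polygon}\ref{p:prod} and let $t\uparrow1$.

\ref{ch:polar}: Extend the chain by $C_{j+m}:=C_j^\ominus$ for $1\le j\le m$, so that $C_{2m}=C_0$. The numbers $s_j:=s(C_j,C_{j+1}^\ominus)$ satisfy $\min\{s_j,s_{j+m}\}=\cos\Theta(C_j,C_{j+1})$ for $0\le j<m$. Apply Theorem~\ref{thm:polygon} to this chain of $2m$ steps, with $\varepsilon=1$. Reading indices modulo $2m$, set
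\[
u_j:=\frac{x_j}{\norm{x_j}}\quad\text{and}\quad v_j:=\frac{u_j-u_{j+m}}2 .
\]
The $v_j$ sum to zero, and $\norm{v_j}^2\ge\frac12$ because $\innp{u_j,u_{j+m}}\le0$. By convexity of $\norm{\cdot}^2$ and Fact~\ref{fact:wirtinger},
\[
\sum_{j=0}^{2m-1}(2-2g_j)=\sum_{j=0}^{2m-1}\norm{u_{j+1}-u_j}^2
\ge\sum_{j=0}^{2m-1}\norm{v_{j+1}-v_j}^2\ge4m\sin^2\frac\pi{2m}.
\]
So the arithmetic mean of the $g_j$ is at most $\cos^2\frac\pi{2m}$, and so is their geometric mean. With Theorem~\ref{thm:polygon}\ref{p:prod}, we conclude that
\[
t\prod_{j=0}^{m-1}\cos^2\Theta(C_j,C_{j+1})\le\prod_{j=0}^{2m-1}g_j\le\cos^{4m}\frac\pi{2m}.
\]
Let $t\uparrow1$ and take square roots.
\end{proof}

\begin{remark}
For the chain $(K_1,K_2^\ominus,-K_1)$ with $K_1$ nonlinear, item \ref{ch:neg} says that $s(K_1,K_2)\,s(K_1^\ominus,-K_2^\ominus)=0$. This is \cite[Corollary~4.12(ii)]{BOW1} without side conditions. That special case can also be deduced from \cite[Lemma~4.1 and Corollary~4.2]{BOW1} and \cite[Lemma~4.1]{BOW2}. For every $m$, the rays in $\RR^2$ at angles $j\pi/m$ give equality in \ref{ch:neg}.
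\end{remark}

\begin{example}\label{ex:halfplanes}
Let $\HH=\RR^3$. For $t\in\RR$, consider the half-plane
\[
H_t:=\{\xi\,l(t)+\eta\,n(t):\xi\in\RR,\ \eta\ge0\},
\]
where $l(t):=\frac1{\sqrt2}(\cos t,\sin t,1)$ and $n(t):=(-\sin t,\cos t,0)$. Then the following hold:
\begin{enumerate}
\item\label{h:polar} $H_\pi=H_0^\ominus$.
\item\label{h:dist} If $\abs{t-t'}\le\frac\pi2$, then $\cos\Theta(H_t,H_{t'})\ge\cos^2\frac{t-t'}2$ and $\Theta(H_t,H_{t'})\le\abs{t-t'}/\sqrt2$.
\item\label{h:eq} For every $m\ge2$, the cones $C_j:=H_{j\pi/m}$ give equality in Theorem~\ref{thm:chains}\ref{ch:polar}.
\end{enumerate}
\end{example}

\begin{proof}
\ref{h:polar}: The vectors $l(t),n(t),l(t+\pi)$ form an orthonormal basis, and $n(t+\pi)=-n(t)$.

\ref{h:dist}: Let $\abs{t}\le\frac\pi2$, and set $\kappa:=\cos^2\frac t2$ and $\nu:=(\sin t)/\sqrt2$. By rotational symmetry and Lemma~\ref{lem:s}\ref{s:proj}, the first inequality follows once we show that $\norm{\Pro_{H_t}x}\ge\kappa\norm{x}$ for $x=\xi\,l(0)+\eta\,n(0)\in H_0$. We have
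\[
\innp{x,l(t)}=\kappa\xi+\nu\eta\quad\text{and}\quad\innp{x,n(t)}=\eta\cos t-\nu\xi .
\]
If $\innp{x,n(t)}\ge0$, then $\Pro_{H_t}x$ is the projection of $x$ onto the plane spanned by $H_t$. The planes spanned by $H_0$ and $H_t$ have unit normals $l(\pi)$ and $l(t+\pi)$, whose inner product is $\kappa$. Hence $\norm{\Pro_{H_t}x}\ge\kappa\norm{x}$. Otherwise $\nu\xi>\eta\cos t$. Since $\cos t=2\kappa-1$ and $\nu^2=2\kappa(1-\kappa)$, we then get
\[
\norm{\Pro_{H_t}x}^2=(\kappa\xi+\nu\eta)^2\ge\kappa^2\xi^2+(2\kappa\cos t+\nu^2)\eta^2=\kappa^2(\xi^2+2\eta^2)\ge\kappa^2\norm{x}^2 .
\]
The inequality just proved can be rewritten as $\sin\big(\frac12\Theta(H_0,H_t)\big)\le\frac1{\sqrt2}\sin\frac{\abs t}2$. By concavity of the sine, the right-hand side is at most $\sin\frac{\abs t}{2\sqrt2}$. This gives the second inequality.

\ref{h:eq}: Combine \ref{h:polar}, \ref{h:dist}, and Theorem~\ref{thm:chains}\ref{ch:polar}.
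\end{proof}

\begin{corollary}\label{cor:path}
Let $K$ be a nonlinear cone in $\HH$. With respect to the metric $\Theta$, every continuous path of nonzero cones from $K$ to $K^\ominus$ has length at least $\pi/\sqrt2$. This length is attained for a half-plane in $\RR^3$.
\end{corollary}

\begin{proof}
Cut a path of finite length $\ell$ into $m$ pieces of length $\ell/m$. For large $m$, Theorem~\ref{thm:chains}\ref{ch:polar} gives $\cos\frac\ell m\le\cos^2\frac\pi{2m}$. Comparing second-order terms as $m\to\infty$ yields $\ell^2/2\ge\pi^2/4$. By Example~\ref{ex:halfplanes}\ref{h:dist}, the path $(H_t)_{0\le t\le\pi}$ has length at most $\pi/\sqrt2$.
\end{proof}

By contrast, a line in $\RR^2$ reaches its polar along a path of length $\frac\pi2$.

\section{Applications and conclusion}\label{sec:appl}

Our first application is a test for linearity. Let $K$ and $L$ be cones, and suppose that for some $\delta>0$ every unit vector $x\in K\cup K^\ominus$ satisfies
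\[
\tfrac14+\delta\le\norm{\Pro_Lx}^2\le\tfrac34-\delta .
\]
By Fact~\ref{fact:moreau} and Lemma~\ref{lem:s}\ref{s:proj}, all entries of $S(K,L)$ exceed $\frac12$. Corollary~\ref{cor:constants}\ref{c:min} then shows that both $K$ and $L$ are linear subspaces. By Remark~\ref{rem:sharp}, the conclusion fails for $\delta=0$.

The second application concerns alternating projections, the original motivation for minimal angles between cones \cite{DH}. The best one-cycle contraction factor toward the origin on $K$ is
\[
\sup\{\norm{\Pro_K\Pro_Lx}:x\in K\cap\BB\}=c_0(K,L)^2 .
\]
Indeed, each projection multiplies the norm by at most $c_0(K,L)$, while $\norm{\Pro_K\Pro_Lx}\ge\innp{x,\Pro_Lx}=\norm{\Pro_Lx}^2$ for $x\in K\cap\BB$. Now let $K\in\{K_1,K_1^\ominus\}$ and $L\in\{K_2,K_2^\ominus\}$. For subspaces, the four factors can all equal $\frac12$. If $K_1$ or $K_2$ is nonlinear, then one of them is at least $\frac34$, and all four can equal $\frac34$.

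To summarize, the obstruction of \cite{BOW1} has a quantitative counterpart for two polar cones (Theorem~\ref{thm:main}). For pairs that are not both linear, it is the only restriction on the two positive minimal angles and the distance between the cones (Theorem~\ref{thm:range}). Both the original obstruction and the constant $\frac\pi6$ extend to chains of any length, with sharp constants (Theorem~\ref{thm:chains}).

One question remains open. The proof of Theorem~\ref{thm:range} shows that every \emph{symmetric} $2\times2$ matrix with positive entries and norm at most $1$ equals $S(K_1,K_2)$ for two nonlinear cones. Replacing $K_2$ by $K_2^\ominus$ gives the same conclusion when the two diagonal entries agree instead. We do not know whether every $2\times2$ matrix with positive entries and norm at most $1$ occurs.

\end{document}
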